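# A Short Convergence Proof for the Wei–Yao–Liu Conjugate Gradient Methods in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yahaya, Kumam, Salisu and Timothy proved the global convergence of five conjugate gradient (CG) methods of Wei–Yao–Liu type for vector optimization. They did so by verifying Property (∗) and invoking a theorem of Gilbert–Nocedal type. We give a short, self-contained proof that uses neither. All five methods set the CG parameter to zero when a certain sign test fails. We show that every nonnegative parameter with this feature gives $\liminf_{k\to\infty}\|u(z_k)\|=0$, where $u$ is the steepest descent direction. The assumptions are a continuously differentiable objective, a bounded level set, descent directions and strong Wolfe step sizes. Descent is automatic for two of the five methods and, as in the original work, is assumed for the other three. Lipschitz continuity of the Jacobian and finite generation of the ordering cone are not needed. Under the same assumptions, our main lemma also gives a short proof of the Property (∗) theorem itself.

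**Keywords:** Conjugate gradient method; Global convergence; Wolfe conditions; Vector optimization

**MSC:** 90C29; 90C52; 90C30

## 1. Introduction

CG methods are attractive for vector optimization problems (VOPs) because they store little and need no weights on the objectives. Their parameters come from scalar optimization. Examples are the Polak–Ribière–Polyak (PRP) [13], Hestenes–Stiefel (HS) [8] and Liu–Storey (LS) [9] parameters, and the modification of PRP by Wei, Yao and Liu (WYL) [14].

The problem studied here is

$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $Q\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior. We write $a\preccurlyeq_Q b$ when $b-a\in Q$.

Steepest descent methods for (1.1) were developed in [3, 2]. Lucambio Pérez and Prudente [10] introduced the vector Wolfe conditions and extended the classical CG methods. The Hager–Zhang and LS methods followed in [6, 5], and the Fletcher–Reeves and Dai–Yuan methods were recently revisited in [11]. Yahaya, Kumam, Salisu and Timothy [16] proposed five methods of WYL type and proved their global convergence [16, Theorems 3.5, 3.6, 3.7, 3.9 and 3.11].

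The proof in [16] estimates each parameter in order to verify Property (∗). It then appeals to [10, Theorem 5.10], a vector version of the theorem of Gilbert and Nocedal [4], which carries most of the difficulty. The argument of [4] has four parts:

1. It shows that the changes in the normalized directions are square summable.
2. It bounds the growth of the directions through products of parameters.
3. It deduces that blocks of iterations contain many long steps.
4. It contradicts the boundedness of the iterates.

Dai et al. [1] removed the sufficient descent hypothesis under the strong Wolfe conditions, and Hager and Zhang [7] gave a streamlined version of the block estimates. The block argument remains in use; see, for instance, [12].

We replace this route by two observations. First, the methods of [16] use a nonzero parameter only after a sign test, and away from criticality a short step cannot pass that test. Second, if a method stays away from criticality, then the bounded quantity $\langle z_k,d_k/\|d_k\|\rangle$ increases at each iteration by the length of the step, up to an error that tends to zero. The two observations give a contradiction at once. No upper bound on a parameter, series estimate or block counting is required. The resulting theorem assumes a bounded level set, descent directions and strong Wolfe steps, and it yields all five theorems of [16].

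Several ingredients are borrowed. The first step of Lemma 3.3 is the classical argument of Wolfe [15] and Zoutendijk [17], and the second adapts an idea of Dai et al. [1]. The bound on the change of direction in the third step is due to Gilbert and Nocedal [4]. So is the principle that a bounded sequence cannot keep taking long steps in slowly turning directions. Lemma 3.6 is from [16]. We prove all of these below. To our knowledge, the two observations above have not been used in this analysis before.

Section 2 fixes the notation, Section 3 contains the algorithm and the proofs, and Section 4 concludes.

## 2. Preliminaries

We follow the notation of [16]. Norms are Euclidean norms or the induced operator norms, and $JF$ is the Jacobian of $F$. Let

$$Q^*:=\{p\in\mathbb R^m\mid\langle p,y\rangle\ge0\ \ \forall\,y\in Q\},$$

and let $C$ be a compact set of unit vectors with $Q^*=\operatorname{cone}(\operatorname{conv}C)$. One may take all unit vectors of $Q^*$, or the canonical basis when $Q=\mathbb R^m_+$. Define

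$$\phi(z,d):=\max_{p\in C}\langle JF(z)d,p\rangle,\qquad u(z):=\operatorname*{argmin}_{d\in\mathbb R^n}\Big\{\phi(z,d)+\frac{\|d\|^2}{2}\Big\}.$$

The minimizer exists and is unique by strong convexity.

A vector $d$ is a *$Q$-descent direction* at $z$ if $\phi(z,d)<0$. The point $z$ is *$Q$-critical* if no such direction exists, which is equivalent to $u(z)=0$. The *sufficient descent condition* (SDC) with constant $c>0$ is the inequality $\phi(z,d)\le c\,\phi(z,u(z))$.

The following facts are standard [2].

**Lemma 2.1.** *For all $z,z',d\in\mathbb R^n$:*

*(a) $\phi(z,\cdot)$ is subadditive and positively homogeneous;*

*(b) $|\phi(z,d)-\phi(z',d)|\le\|JF(z)-JF(z')\|\,\|d\|$;*

*(c) $\phi(z,u(z))=-\|u(z)\|^2$.*

*Proof.* Parts (a) and (b) hold because $\phi(z,d)$ is a maximum of the linear forms $\langle JF(z)d,p\rangle$ with $\|p\|=1$. For (c), the function $t\mapsto t\phi(z,u(z))+t^2\|u(z)\|^2/2$ is minimized over $t>0$ at $t=1$, so its derivative vanishes there. ∎

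**Definition 2.2.** [10] Fix $0<\rho<\sigma<1$ and $e\in Q$ with $0<\langle p,e\rangle\le1$ for all $p\in C$. Given a $Q$-descent direction $d$ at $z$, a step size $\alpha>0$ satisfies the *strong Wolfe conditions* if

$$F(z+\alpha d)\preccurlyeq_Q F(z)+\rho\alpha\phi(z,d)e, \tag{2.1}$$

$$|\phi(z+\alpha d,d)|\le\sigma|\phi(z,d)|. \tag{2.2}$$

As in [16], our theorems concern runs whose step sizes satisfy these conditions. For the existence of such step sizes, see [10, Proposition 3.2] and [11, Proposition 2.3].

## 3. Algorithm and Its Convergence Analysis

We need only one of the two standing assumptions of [16].

**Assumption 3.1.** The level set $\mathcal L:=\{z\mid F(z)\preccurlyeq_Q F(z_1)\}$ is bounded.

Since $\mathcal L$ is also closed, it is compact. Put $M:=\max_{z\in\mathcal L}\|z\|$. The Jacobian is uniformly continuous on $\mathcal L$. Hence, by Lemma 2.1(b), for each $\eta>0$ there is $\ell(\eta)>0$ such that, for all $z,z'\in\mathcal L$ and all unit vectors $w$,

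$$\phi(z,w)-\phi(z',w)\ge\eta\quad\Longrightarrow\quad\|z-z'\|\ge\ell(\eta). \tag{3.1}$$

**Algorithm 1.**

**Step 0:** Choose $z_1\in\mathbb R^n$ and set $k=1$.

**Step 1:** Compute $u_k:=u(z_k)$. Stop if $u_k=0$.

**Step 2:** Set $d_k=u_k$ if $k=1$, and $d_k=u_k+\beta_kd_{k-1}$ otherwise.

**Step 3:** Find $\alpha_k>0$ satisfying (2.1) and (2.2) at $z_k$ along $d_k$.

**Step 4:** Set $z_{k+1}=z_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

If the algorithm stops, it has found a $Q$-critical point. We therefore consider only infinite runs, for which $u_k\ne0$ for all $k$. For such a run, $\liminf_{k\to\infty}\|u_k\|=0$ fails exactly when $\inf_k\|u_k\|>0$.

To state the five parameters, put

$$t_k:=\frac{\|u_k\|}{\|u_{k-1}\|}\phi(z_{k-1},u_k),\qquad a_k:=-\phi(z_{k-1},d_{k-1}),\qquad b_k:=\phi(z_k,d_{k-1}).$$

By Lemma 2.1(c), formulas (3.6)–(3.10) of [16] read

$$\beta_k^{WYL}=\frac{\|u_k\|^2+t_k}{\|u_{k-1}\|^2},\qquad \beta_k^{WHS}=\frac{\|u_k\|^2+t_k}{a_k+b_k},\qquad \beta_k^{WLS}=\frac{\|u_k\|^2+t_k}{a_k},$$

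$$\beta_k^{WHS^*}=\frac{\|u_k\|^2-t_k}{a_k+b_k},\qquad \beta_k^{WLS^*}=\frac{\|u_k\|^2-t_k}{a_k}.$$

For $X$ equal to any of these five labels, the *method $X$* of [16] is Algorithm 1 with

$$\beta_k=\begin{cases}\max\{\beta_k^X,0\},&\text{if }\phi(z_{k-1},u_k)>0,\\ 0,&\text{otherwise.}\end{cases} \tag{3.2}$$

**Remark 3.2.** If $d_{k-1}$ is a $Q$-descent direction, then $a_k>0$, and $|b_k|\le\sigma a_k$ by (2.2). All the denominators are then positive. In particular, the maximum in (3.2) has no effect for WYL, WHS and WLS, in agreement with the statements in [16].

Our main lemma holds for arbitrary nonnegative parameters. We write

$$s_k:=z_{k+1}-z_k,\qquad w_k:=\frac{d_k}{\|d_k\|},\qquad r_k:=\frac{\|u_k\|}{\|d_k\|},\qquad h_k:=\langle z_k,w_k\rangle.$$

**Lemma 3.3.** *Let Assumption 3.1 hold. Consider Algorithm 1 in which every $\beta_k$ is nonnegative and every $d_k$ is a $Q$-descent direction at $z_k$. Suppose that $\|u_k\|\ge\varepsilon>0$ for all $k$. Then $z_k\in\mathcal L$ and $|h_k|\le M$ for all $k$, $r_k\to0$, and*

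$$h_k-h_{k-1}\ge\|s_{k-1}\|-2Mr_k\qquad\text{for all }k\ge2. \tag{3.3}$$

*Proof.* By (2.1), all iterates lie in $\mathcal L$, so $|h_k|\le M$. Let $\gamma_k:=-\phi(z_k,w_k)>0$.

*First, $\gamma_k\to0$.* Fix $p\in C$. By (2.1),

$$\rho\langle p,e\rangle\,\gamma_k\|s_k\|\le\langle p,F(z_k)\rangle-\langle p,F(z_{k+1})\rangle.$$

The sequence $\langle p,F(z_k)\rangle$ is thus decreasing. It is also bounded, so $\gamma_k\|s_k\|\to0$. By (2.2),

$$\phi(z_{k+1},w_k)-\phi(z_k,w_k)\ge(1-\sigma)\gamma_k.$$

For any $\eta>0$, it follows from (3.1) that $\gamma_k\ge\eta$ implies $\gamma_k\|s_k\|\ge\eta\,\ell((1-\sigma)\eta)$. This can happen only finitely often.

*Second, $r_k\to0$.* Lemma 2.1(a),(c) gives $\phi(z_k,d_k)\le-\|u_k\|^2+\beta_k\phi(z_k,d_{k-1})$. By (2.2) and $\beta_k\|d_{k-1}\|=\|d_k-u_k\|$, we obtain

$$\|u_k\|^2\le\gamma_k\|d_k\|+\gamma_{k-1}\beta_k\|d_{k-1}\|\le\gamma_k\|d_k\|+\gamma_{k-1}\big(\|d_k\|+\|u_k\|\big).$$

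Dividing by $\|d_k\|$ gives $(\varepsilon-\gamma_{k-1})r_k\le\gamma_k+\gamma_{k-1}$, so $r_k\to0$.

*Third, (3.3) holds.* Let $\tau_k:=\beta_k\|d_{k-1}\|/\|d_k\|\ge0$. Step 2 of the algorithm gives $\|w_k-\tau_kw_{k-1}\|=r_k$. Since $w_k$ and $w_{k-1}$ are unit vectors, $|1-\tau_k|\le r_k$, and therefore $\|w_k-w_{k-1}\|\le2r_k$. As $s_{k-1}=\|s_{k-1}\|w_{k-1}$, we conclude that

$$h_k-h_{k-1}=\langle s_{k-1},w_{k-1}\rangle+\langle z_k,w_k-w_{k-1}\rangle\ge\|s_{k-1}\|-2Mr_k.\qquad ∎$$

**Theorem 3.4.** *Let Assumption 3.1 hold. Consider Algorithm 1 with any parameters $\beta_k\ge0$ such that $\beta_k=0$ whenever $\phi(z_{k-1},u_k)\le0$. If every $d_k$ is a $Q$-descent direction at $z_k$, then*

$$\liminf_{k\to\infty}\|u(z_k)\|=0.$$

*Proof.* Suppose that $\|u_k\|\ge\varepsilon>0$ for all $k$. By Lemma 3.3, $r_k<1$ for all large $k$. For these $k$ we have $d_k\ne u_k$, so $\beta_k\ne0$, and hence $\phi(z_{k-1},u_k)>0$. By Lemma 2.1(c),

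$$\phi\Big(z_{k-1},\frac{u_k}{\|u_k\|}\Big)-\phi\Big(z_k,\frac{u_k}{\|u_k\|}\Big)>\|u_k\|\ge\varepsilon,$$

so $\|s_{k-1}\|\ge\ell(\varepsilon)$ by (3.1). Since $r_k\to0$, inequality (3.3) now gives $h_k-h_{k-1}\ge\ell(\varepsilon)/2$ for all large $k$. This contradicts $|h_k|\le M$. ∎

**Corollary 3.5.** *Let Assumption 3.1 hold, and consider the method WYL, WHS or WLS. If every $d_k$ is a $Q$-descent direction at $z_k$, then $\liminf_{k\to\infty}\|u(z_k)\|=0$.*

*Proof.* The rule (3.2) satisfies the hypothesis of Theorem 3.4. ∎

This contains Theorems 3.5, 3.6 and 3.7 of [16]. The last two of those assume the SDC, which implies descent.

For the remaining two methods, descent need not be assumed. We include the short argument of [16, Lemmas 3.8 and 3.10].

**Lemma 3.6.** *The directions of the method WHS\* satisfy the SDC with $c=1/(1+\sigma)$. Those of the method WLS\* satisfy it with $c=1-\sigma$.*

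*Proof.* We use induction on $k$. The claim holds for $d_1=u_1$. Suppose that it holds for $d_{k-1}$, so that Remark 3.2 applies. Let $D_k=a_k+b_k$ for WHS\* and $D_k=a_k$ for WLS\*. By (3.2), $0\le\beta_k\le\|u_k\|^2/D_k$. Hence

$$\phi(z_k,d_k)\le-\|u_k\|^2+\beta_kb_k\le-\Big(1-\frac{\max\{b_k,0\}}{D_k}\Big)\|u_k\|^2.$$

Since $b_k\le\sigma a_k$, the fraction is at most $\sigma/(1+\sigma)$ for WHS\* and at most $\sigma$ for WLS\*. ∎

**Corollary 3.7.** *Under Assumption 3.1, the methods WHS\* and WLS\* satisfy $\liminf_{k\to\infty}\|u(z_k)\|=0$.*

*Proof.* Combine Lemma 3.6, the rule (3.2) and Theorem 3.4. ∎

This contains Theorems 3.9 and 3.11 of [16], so all five convergence theorems are proved.

The next result is not needed for them. It shows that Lemma 3.3 also replaces the block argument when there is no sign test. Following [4, 10], a run has *Property (∗)* if $\inf_k\|u_k\|>0$ implies the existence of $q>1$ and $\lambda>0$ such that, for all $k\ge2$,

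$$|\beta_k|\le q,\qquad\text{and}\qquad\|s_{k-1}\|\le\lambda\ \Longrightarrow\ |\beta_k|\le\frac1{2q}.$$

We now prove the result quoted as Lemma 3.4 in [16], again under Assumption 3.1 alone.

**Theorem 3.8.** *Let Assumption 3.1 hold. Consider Algorithm 1 in which every $\beta_k$ is nonnegative, every $d_k$ is a $Q$-descent direction at $z_k$, and Property (∗) holds. Then $\liminf_{k\to\infty}\|u(z_k)\|=0$.*

*Proof.* Suppose that $\|u_k\|\ge\varepsilon>0$ for all $k$. Property (∗) gives $\beta_k\le\frac12+\frac q\lambda\|s_{k-1}\|$. By Lemma 3.3, $r_k\le\frac13$ for all large $k$, and then $\frac23\|d_k\|\le\|d_k-u_k\|=\beta_k\|d_{k-1}\|$. Put $A:=3q/(2\lambda)$. Using $\log x\le x-1$ and (3.3), we obtain for large $k$

$$\log\frac{\|d_k\|}{\|d_{k-1}\|}\le\frac32\beta_k-1\le-\frac14+A\|s_{k-1}\|\le-\frac14+A(h_k-h_{k-1})+2AMr_k.$$

Thus $\log\|d_k\|-Ah_k$ eventually decreases by at least $1/8$ at each iteration. Since $h_k$ is bounded, $\|d_k\|\to0$. This contradicts $\|d_k\|\ge\varepsilon/r_k\to\infty$. ∎

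## 4. Conclusion

The global convergence of the five WYL-type methods of [16] follows from their common sign test and the one-step inequality (3.3). The formulas for the parameters matter only in Lemma 3.6, where they secure descent for WHS\* and WLS\*. For WYL, WHS and WLS, descent remains a hypothesis. Apart from descent, the proof needs only continuous differentiability, a bounded level set and strong Wolfe steps. Under the same conditions, (3.3) also gives convergence for every nonnegative parameter with Property (∗).
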